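# A Maximum Principle for Frequency-Limited Power Networks: Transient Stability from a Narrow Safe Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the transient frequency controller of Zhang and Cortés gives the nonlinear swing equations an approximate maximum principle, and hence a large region of attraction. We assume constant injections, a phase-cohesive synchronous state with safe frequency, and a common safe band at every bus with inertia. The controllers must act only near the edges of the band. Lossless and radial networks may have arbitrarily weak positive damping, while meshed lossy networks must satisfy a bound on the asymmetry caused by losses. We prove that the angle deviations overshoot their initial range by at most $2\tau\Delta\ln N$. Here $\Delta$ is the width of the band, $\tau$ bounds the inertia-to-damping ratios, and $N$ is explicit, of the order of the number of buses for lossless networks with bounded parameters. If $\gamma$ is the largest steady-state line angle, the network synchronizes from every state with safe frequencies and angle spread below $\pi-2\gamma-4\tau\Delta(2+\ln N)$. The radius $\pi-2\gamma$ is optimal, and the logarithm is necessary on binary trees. On lossless networks with bounded parameters and quadratic volume growth, the logarithm can be replaced by a constant, so one fixed band serves networks of every size.

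## 1. Introduction

A power network that survives a contingency must keep its generator frequencies within protection limits and its rotor angles in synchronism. The two requirements are usually certified separately. A frequency controller enforces the first, and an energy argument then shows that it does not harm the second. But the energy of a disturbance adds up over the buses, whereas the energy barrier is set by a single line. The certified disturbance per bus therefore vanishes as the network grows. We ask whether enforcing frequency safety creates transient stability of its own, and how this depends on the size and connectivity of the network.

*Literature review.* Zhang and Cortés (2019) designed a distributed barrier controller that keeps selected frequencies in safe intervals and is inactive near the equilibrium. For lossless networks, they showed that it preserves the open-loop energy estimate of the region of attraction. Later predictive and learning-based designs also certify stability through the energy function (Zhang and Cortés, 2020, 2021; Yuan et al., 2024). Recent barrier filters address local implementation and more detailed models (Ajeyemi and Dall'Anese, 2026; Albustami et al., 2026). Energy methods are well developed for lossless networks (Bergen and Hill, 1981; Vu and Turitsyn, 2016; Chertkov, 2026), but there is no general energy function when lines have losses (Chiang, 1989).

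Networks without inertia obey a maximum principle, which gives certificates in the maximum norm and tolerates losses (Dörfler and Bullo, 2012; Smith et al., 2022). Inertia destroys this principle. Order preservation survives under overdamping (Baesens and MacKay, 2004), and first-order conclusions transfer when the inertia is small (Dörfler and Bullo, 2012; Cho et al., 2025). We know of no earlier result that obtains a maximum principle for underdamped networks from frequency limits.

*Statement of contributions.* We study networks in which every bus with inertia is held in a common band of width $\Delta$ by a controller that acts only near its edges. The Zhang–Cortés controller qualifies if its thresholds are close to the limits or its class-$\mathcal K$ functions are steep. Load buses need no controller.

Our main result, Theorem 5.2, bounds the angle overshoot by $2\tau\Delta\ln N$ and gives a region of attraction whose radius tends to the optimal value $\pi-2\gamma$ as the band narrows. It covers every topology, including lossy meshed networks that satisfy Assumption 3.3. For comparison, on lossless $n$-bus networks with bounded parameters, the energy estimate covers only a band and a maximum-norm radius of order $n^{-1/2}$. We obtain a constant radius with a band of order $1/\ln n$. Theorem 6.2 removes the dependence on $n$ for such networks when they have quadratic volume growth. Theorem 6.3 shows that on trees the logarithm is necessary for every controller in the class.

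The proofs use several classical devices: the exponential substitution of Hopf (1950), the multiplier $\dot y+\mu y$ for damped waves, weighted energies modeled on the heat kernel (Todorova and Yordanov, 2001), the exponential weights of Davies (1993), and logarithmic cutoffs (cf. Cheng and Yau, 1975). The new observation is that, in exponential coordinates, a frequency limit makes the multiplier nonnegative. The energy method then applies to a one-sided linear inequality, and no energy function for the network is needed.

## 2. Preliminaries

*Notation.* For $x\in\mathbb R^n$, let $\operatorname{osc}x=\max_i x_i-\min_i x_i$. We write $e_o$ for the $o$th coordinate vector, and $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. Differential relations hold almost everywhere in time.

*Graph theory.* We fix a connected undirected graph on $\mathcal I=\{1,\dots,n\}$, $n\ge2$, with hop distance $d$. The sum $\sum_j$ runs over the neighbors of $i$, the sum $\sum_{i,j}$ over ordered pairs of neighbors, and $\sum_{\{i,j\}}$ over edges. Given weights $a_{ij}>0$ on ordered pairs of neighbors, let
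$$A_i=\sum_j a_{ij},\qquad (Lf)_i=\sum_j a_{ij}(f_i-f_j).$$
By the Perron–Frobenius theorem, there is a positive vector $w$, unique up to scale, with $w^TL=0$. Define
$$s_{ij}=\tfrac12(w_ia_{ij}+w_ja_{ji}),\qquad k_{ij}=\tfrac12(w_ia_{ij}-w_ja_{ji}).\tag{1}$$
Then $k_{ij}=-k_{ji}$ and $\sum_jk_{ij}=0$. On a tree this forces $k=0$, as one sees by removing leaves. If $a$ is symmetric, we take $w_i=1$, and again $k=0$. In the symmetric case, expanding each edge term gives, for all $f,\phi\in\mathbb R^n$,
$$\sum_i\phi_i^2f_i(Lf)_i=\sum_{\{i,j\}}a_{ij}\big[(\phi_if_i-\phi_jf_j)^2-f_if_j(\phi_i-\phi_j)^2\big].\tag{2}$$

## 3. Problem statement

### 3.1 Power network model

We use the structure-preserving model with fixed voltage magnitudes. The buses in a nonempty set $\mathfrak C\subseteq\mathcal I$ are generators, with inertia $M_i>0$ and input $u_i$. Any remaining buses are loads, with $M_i=0$ and $u_i=0$. Each bus has damping $E_i>0$ and constant injection $p_i$. Each line has coupling $b_{ij}=b_{ji}>0$ and loss angle $\varphi_{ij}=\varphi_{ji}$, and the network is *lossless* if all loss angles vanish. The dynamics is
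$$\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=u_i-q_i,\qquad q_i=E_i\omega_i+\sum_jb_{ij}\sin(\theta_i-\theta_j-\varphi_{ij})-p_i.\tag{3}$$
Angles are real numbers, so pole slips are recorded. Along a trajectory, $\theta$ is continuously differentiable and $\omega$ is locally absolutely continuous. We fix $\tau>0$ such that $M_i\le\tau E_i$ for all $i$.

Throughout, we assume that (3) with $u=0$ has a synchronous solution $\theta_i^\infty+\omega^\infty t$ that is phase cohesive. That is, the angles $\psi_{ij}=\theta^\infty_i-\theta^\infty_j-\varphi_{ij}$, reduced to $(-\pi,\pi]$, satisfy
$$\gamma=\max_{i,j}|\psi_{ij}|<\pi/2.$$
We set $D=\pi-2\gamma$ and use the notation of Section 2 with $a_{ij}=b_{ij}\cos\psi_{ij}$. These weights are symmetric for lossless networks. The deviations $x_i=\theta_i-\theta_i^\infty-\omega^\infty t$ satisfy $q_i=E_i\dot x_i-F_i$ and
$$M_i\ddot x_i+E_i\dot x_i=F_i+u_i,\qquad F_i=\sum_jb_{ij}\big[\sin\psi_{ij}-\sin(\psi_{ij}+x_i-x_j)\big].\tag{4}$$

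### 3.2 Frequency limiters

Fix a safe band with $\underline\omega<\omega^\infty<\bar\omega$, and let
$$\Delta=\bar\omega-\underline\omega,\qquad \chi=\min\{\bar\omega-\omega^\infty,\ \omega^\infty-\underline\omega\}/\Delta .$$

**Definition 3.1** *(Frequency-limited trajectory).* A trajectory of (3) on $[0,\infty)$ is *frequency-limited with buffer* $\varrho\ge0$ if, for every $i\in\mathfrak C$:

- **(L1)** $\underline\omega\le\omega_i\le\bar\omega$;
- **(L2)** $\min\{0,q_i\}\le u_i\le\max\{0,q_i\}$;
- **(L3)** $u_i>0$ only if $\omega_i-\underline\omega\le\varrho(\omega^\infty-\omega_i)$, and $u_i<0$ only if $\bar\omega-\omega_i\le\varrho(\omega_i-\omega^\infty)$.

Thus the input cancels at most the local imbalance, and only near an edge of the band. Condition (L3) implies $u_i\dot x_i\le0$. Conditions (L1) and (L2) give
$$|u_i|\le|q_i|\le Q_i:=E_i\Delta+2\sum_jb_{ij},$$
so the input stays bounded as the band narrows.

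Given thresholds $\underline\omega<\underline\omega^{\rm th}<\omega^\infty<\bar\omega^{\rm th}<\bar\omega$ and locally Lipschitz, strictly increasing functions $\bar\alpha_i,\underline\alpha_i:\mathbb R\to\mathbb R$ that vanish at $0$, the controller of Zhang and Cortés (2019) is
$$u_i=\begin{cases}\min\Big\{0,\ q_i-\dfrac{\bar\alpha_i(\omega_i-\bar\omega)}{\omega_i-\bar\omega^{\rm th}}\Big\}&\text{if }\omega_i>\bar\omega^{\rm th},\\[2mm] \max\Big\{0,\ q_i+\dfrac{\underline\alpha_i(\underline\omega-\omega_i)}{\underline\omega^{\rm th}-\omega_i}\Big\}&\text{if }\omega_i<\underline\omega^{\rm th},\\[2mm] 0&\text{otherwise.}\end{cases}\tag{5}$$

**Lemma 3.2** *(The barrier controller is a frequency limiter).* If the generator frequencies are initially safe, then (3) under (5) has a unique solution on $[0,\infty)$. It is frequency-limited with buffer
$$\varrho=\max\Big\{\frac{\bar\omega-\bar\omega^{\rm th}}{\bar\omega^{\rm th}-\omega^\infty},\ \frac{\underline\omega^{\rm th}-\underline\omega}{\omega^\infty-\underline\omega^{\rm th}}\Big\}.$$
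If $\bar\alpha_i(s)=\underline\alpha_i(s)=\sigma_is$, one may instead take $\varrho=\max_{i\in\mathfrak C}Q_i/\sigma_i$.

*Proof.* The fractions in (5) blow up at the thresholds, so $u_i$ vanishes near any state at a threshold. Hence (5) is locally Lipschitz. It gives $\dot\omega_i<0$ above $\bar\omega$ and $\dot\omega_i>0$ below $\underline\omega$, which proves (L1). The load frequencies are bounded because $E_i\dot x_i=F_i$, so the solution is global. Condition (L2) and the first value of $\varrho$ can be read from (5). In the linear case, $u_i<0$ implies
$$\sigma_i(\bar\omega-\omega_i)<-q_i(\omega_i-\bar\omega^{\rm th})\le Q_i(\omega_i-\omega^\infty).$$
The case $u_i>0$ is symmetric. ∎

### 3.3 Analysis goal

We seek conditions on $\operatorname{osc}x(0)$ alone under which every frequency-limited trajectory synchronizes. Let $\varrho_i=\varrho$ at generators and $\varrho_i=0$ at loads.

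**Assumption 3.3** *(Thin buffer and bounded asymmetry).* For every $i\in\mathcal I$,
$$\sum_j\frac{(|k_{ij}|+\varrho_iw_ia_{ij})^2}{s_{ij}}\le\frac{\chi\,w_iE_i}{8\tau}.$$

If the network is lossless or radial, then $k=0$ and the assumption reads $8\tau\varrho^2A_i\le\chi E_i$ for $i\in\mathfrak C$. By Lemma 3.2, tuning the controller achieves this for any inertia, damping and coupling. For meshed lossy networks the assumption also restricts the network. Remark 5.4 shows that some such restriction is needed.

## 4. A dissipation inequality in exponential coordinates

We first bound the line flows by an exponential with the same slope at the origin.

**Lemma 4.1** *(Exponential majorant).* If $|\psi|\le\gamma$, $\kappa\ge2/D$ and $z\ge-(D-2/\kappa)$, then
$$\sin\psi-\sin(\psi-z)\le\frac{e^{\kappa z}-1}{\kappa}\,\cos\psi .$$

*Proof.* The left side divided by $\cos\psi$ is at most $\sin z+(1-\cos z)\tan\gamma$. Since $\tan\gamma=\cot(D/2)\le2/D\le\kappa$, for $z\ge0$ this is at most $z+\kappa z^2/2\le(e^{\kappa z}-1)/\kappa$.

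For $z=-r$ with $0\le r\le D-2/\kappa$, the same expression equals $-f(r)$, where
$$f(r)=\frac{\sin(\gamma+r)-\sin\gamma}{\cos\gamma}.$$
On $[0,D/2]$, the derivative $f'$ is concave with endpoint values $1$ and $0$, so $f'(r)\ge1-2r/D$. Since $f(r)=f(D-r)$, it follows that $f(r)\ge r(1-r/D)$ on $[0,D]$. Moreover,
$$\Big(1-\frac rD\Big)\Big(1+\frac{\kappa r}2\Big)=1+\frac{\kappa r}{2D}\Big(D-\frac2\kappa-r\Big)\ge1.$$
Therefore $f(r)\ge r/(1+\kappa r/2)\ge(1-e^{-\kappa r})/\kappa$. The last inequality is equivalent to $\tanh(\kappa r/2)\le\kappa r/2$. ∎

Now fix a frequency-limited trajectory, and set
$$\kappa=\frac1{4\tau\Delta},\qquad c=\omega^\infty-\underline\omega,\qquad \mu=\kappa c\in\Big[\frac{\chi}{4\tau},\frac1{4\tau}\Big].$$
With $m=\max_ix_i(0)$, define
$$\xi_i=e^{\kappa(x_i-m)},\qquad y_i(t)=\max_{0\le t'\le t}e^{-\mu(t-t')}\xi_i(t'),\qquad v_i=\dot y_i+\mu y_i.\tag{6}$$
Each $y_i$ is locally Lipschitz, with $y_i\ge\xi_i$ and $0<y_i(0)\le1$. Also $v_i\ge0$, because $e^{\mu t}y_i$ is nondecreasing.

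At a generator, (L1) gives $0\le\dot x_i+c\le\Delta$. Hence $e^{\mu t}\xi_i$ is already nondecreasing, and
$$y_i=\xi_i,\qquad v_i=\kappa(\dot x_i+c)y_i\le y_i/(4\tau)\qquad(i\in\mathfrak C).$$
At a load, the running maximum in (6) takes the place of the missing controller. Define the nodal storage
$$H_i=\tfrac12M_i\dot y_i^2+\mu M_iy_i\dot y_i+\tfrac12\mu E_iy_i^2=\tfrac12M_iv_i^2+\tfrac12\mu(E_i-\mu M_i)y_i^2 .$$
Since $M_i\le\tau E_i$ and $\mu\le1/(4\tau)$,
$$\tfrac38\mu E_iy_i^2\le H_i\le\frac{E_iy_i^2}{4\tau}.\tag{7}$$

**Lemma 4.2** *(Nodal dissipation inequality).* Suppose that
$$\operatorname{osc}x(t)\le D-8\tau\Delta\tag{8}$$
on $[0,T]$. Then, on $[0,T]$ and for every bus $i$,
$$\dot H_i+\tfrac12E_i\dot y_i^2+v_i(Ly)_i\le\varrho_i|\dot y_i|\,|(Ly)_i|.\tag{9}$$

*Proof.* Since $2/\kappa=8\tau\Delta$, condition (8) lets us apply Lemma 4.1 with $z=x_j-x_i$. Whenever $y_i=\xi_i$, this gives
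$$\kappa y_iF_i\le\sum_ja_{ij}(\xi_j-\xi_i)\le-(Ly)_i.\tag{10}$$

Let $i$ be a load, and let $t\in(0,T)$ be a point where $y_i$ is differentiable. If $y_i(t)>\xi_i(t)$, then $e^{\mu t}y_i$ is locally constant and $v_i=0$. Otherwise $y_i-\xi_i$ has a minimum at $t$, so $E_i\dot y_i=E_i\dot\xi_i=\kappa y_iF_i\le-(Ly)_i$. In both cases $v_i[E_i\dot y_i+(Ly)_i]\le0$. Since $v_iE_i\dot y_i=\dot H_i+E_i\dot y_i^2$, we obtain (9).

Let $i$ be a generator. From $\dot y_i=\kappa\dot x_iy_i$ and (4),
$$G_i:=M_i\ddot y_i+(E_i-\kappa M_i\dot x_i)\dot y_i=\kappa y_i(F_i+u_i).$$
If $u_i\le0$, then $G_i+(Ly)_i\le0$ by (10). If $u_i>0$, then (L3) gives $\dot x_i<0$ and $v_i\le\varrho|\dot y_i|$. In that case (L2) gives $F_i+u_i\le F_i+q_i=E_i\dot x_i<0$, so $G_i<0$. In both cases,
$$v_iG_i+v_i(Ly)_i\le\varrho|\dot y_i|\,|(Ly)_i|.$$
Expanding, and using $\kappa\dot x_iy_i=\dot y_i$ once more,
$$v_iG_i=\dot H_i+\big[E_i-\kappa M_i(\dot x_i+2c)\big]\dot y_i^2 .$$
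The bracket is at least $E_i-2\kappa M_i\Delta\ge E_i/2$, which proves (9). ∎

The substitution $(x,u,\psi)\mapsto(-x,-u,-\psi)$ preserves (4), the weights $a_{ij}$ and the constants $\gamma,\Delta,\chi$. It also preserves (L1)–(L3), with the band reflected about $\omega^\infty$. Every upper bound on $x$ derived from (9) therefore has a matching lower bound, which we say follows *by reflection*.

## 5. Transient stability from frequency safety

In this section we sum the nodal inequalities over the network. Define
$$N=\frac{3\sum_{i}w_i(E_i+\tau A_i)}{\chi\,\min_iw_iE_i}.\tag{11}$$

**Proposition 5.1** *(Overshoot and convergence).* Consider a frequency-limited trajectory under Assumption 3.3.

(i) If (8) holds on $[0,T]$, then for all $i\in\mathcal I$ and $t\in[0,T]$,
$$\min_lx_l(0)-2\tau\Delta\ln N\le x_i(t)\le\max_lx_l(0)+2\tau\Delta\ln N.\tag{12}$$

(ii) If (8) holds on $[0,\infty)$, then $\operatorname{osc}x(t)\to0$ and $\dot x(t)\to0$, and $u=0$ after a finite time.

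*Proof.* Let $S=\frac12\sum_{i,j}s_{ij}(y_i-y_j)^2$ and $W=\sum_iw_iH_i+\frac12S$. Since $k$ is antisymmetric with zero row sums, $\sum_{i,j}k_{ij}y_i(y_i-y_j)=0$. Writing $w_ia_{ij}=s_{ij}+k_{ij}$, we get
$$\sum_iw_iv_i(Ly)_i=\tfrac12\dot S+\mu S+\sum_{i,j}k_{ij}\dot y_i(y_i-y_j).$$
With $r_{ij}=|k_{ij}|+\varrho_iw_ia_{ij}$, inequality (9) therefore gives
$$\dot W\le-\tfrac12\sum_iw_iE_i\dot y_i^2-\mu S+\sum_{i,j}r_{ij}|\dot y_i|\,|y_i-y_j|.$$
By Young's inequality, the last sum is at most
$$\frac\mu2S+\sum_i\dot y_i^2\sum_j\frac{r_{ij}^2}{\mu s_{ij}}.$$
Assumption 3.3 and $\mu\ge\chi/(4\tau)$ bound the inner sum by $w_iE_i/2$. Hence
$$\dot W\le-\tfrac12\mu S.\tag{13}$$

To prove (i), use $0<y_i(0)\le1$, (7), and $\sum_{i,j}s_{ij}=\sum_iw_iA_i$ to obtain
$$\tfrac38\mu w_iE_iy_i(t)^2\le W(t)\le W(0)\le\frac1{4\tau}\sum_lw_l(E_l+\tau A_l).$$
Thus $\xi_i^2\le y_i^2\le N$, that is, $x_i-m\le(\ln N)/(2\kappa)=2\tau\Delta\ln N$. The lower bound follows by reflection.

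To prove (ii), note that the preceding bounds keep $y$ bounded and bounded away from zero. All frequencies are bounded, and $\dot y_i$ equals $\dot\xi_i$ or $-\mu y_i$ almost everywhere, so $S$ is Lipschitz on $[0,\infty)$. By (13), $S$ is integrable, and hence $S\to0$. Since the graph is connected, $y_i/y_l\to1$ for all $i,l$. Fix a generator $o$. As $y_o=\xi_o$,
$$x_i-x_o\le\kappa^{-1}\ln(y_i/y_o)\to0 .$$
By reflection, also $\liminf(x_i-x_o)\ge0$. Therefore $\operatorname{osc}x\to0$ and $F\to0$.

At a load, $\dot x_i=F_i/E_i\to0$. At a generator, $u_i\dot x_i\le0$ gives
$$\frac{d}{dt}\big(M_i\dot x_i^2\big)\le-E_i\dot x_i^2+F_i^2/E_i,$$
so again $\dot x_i\to0$. Finally, (L3) forces $u_i=0$ once $\omega_i$ is close enough to $\omega^\infty$. ∎

**Theorem 5.2** *(Maximum principle and region of attraction).* Under Assumption 3.3, consider any frequency-limited trajectory with
$$\operatorname{osc}\big(\theta(0)-\theta^\infty\big)<\pi-2\gamma-4\tau\Delta\,(2+\ln N).\tag{14}$$
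Then:

(i) the bounds (12) hold for every $t\ge0$;

(ii) $\theta_i(t)-\theta_l(t)\to\theta_i^\infty-\theta_l^\infty$ and $\omega_i(t)\to\omega^\infty$ for all buses $i,l$;

(iii) all inputs vanish after a finite time.

*Proof.* By (14), inequality (8) is strict at $t=0$. Suppose that it first becomes an equality at time $T$. Proposition 5.1(i) then gives
$$\operatorname{osc}x(T)\le\operatorname{osc}x(0)+4\tau\Delta\ln N<D-8\tau\Delta,$$
a contradiction. Hence (8) holds for all time, and Proposition 5.1 gives the three claims. ∎

**Remark 5.3** *(Comparison with the energy estimate).* Consider lossless networks with bounded degree and with $E_i$, $b_{ij}$, $\tau$ and $\chi$ in fixed positive ranges. Then $N=O(n)$, so a band of order $1/\ln n$ secures any fixed radius below $\pi-2\gamma$. The resulting region contains states of energy proportional to $n$, whereas the estimate of Zhang and Cortés (2019) is a sublevel set of bounded energy.

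Their estimate, however, needs neither a narrow band nor a controller at every generator. Condition (14) is void unless the angle $\tau\Delta$ is small. For instance, it says nothing about a band of $\pm0.2$ Hz when $\tau$ is one second. For lossy networks, $N$ also depends on the spread of $w$, which can grow exponentially with the diameter. •

**Remark 5.4** *(Role of the hypotheses).*

(a) *The radius is optimal.* Two identical generators joined by a lossless line at angle $\gamma$ have a second synchronous state at angle $\pi-\gamma$. Its distance from the first is $\pi-2\gamma$.

(b) *The limiter creates stability.* In the same example, let $\gamma>0$ and $u=0$. The line angle $\lambda$ moves in a potential proportional to $U(\lambda)=-\cos\lambda-\lambda\sin\gamma$, and
$$U(\gamma-r)-U(\gamma+r)=2(r-\sin r)\sin\gamma>0\qquad(r>0).$$
For $r$ slightly below $D$, the state at rest at $\gamma-r$ thus lies above the barrier $U(\gamma+D)$. It slips a pole if the damping is small. By Theorem 5.2, the same state synchronizes under (5) once the band and the buffer are narrow enough.

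(c) *Losses must be restricted.* On a ring of identical generators and lossy lines with a uniformly twisted synchronous state, $a_{i,i\pm1}=s\pm k$. The eigenvalues of $L$ are $z=2s(1-\cos\vartheta)-2\sqrt{-1}\,k\sin\vartheta$, with $\vartheta\in(2\pi/n)\mathbb Z$. A mode is unstable when $M(\operatorname{Im}z)^2>E^2\operatorname{Re}z$, which occurs on long rings if $4Mk^2>E^2s$. A limiter cannot remove this instability, since it is inactive near the synchronous state. With $\varrho=0$, $\chi=1/2$ and $\tau=M/E$, Assumption 3.3 reads $32Mk^2\le E^2s$, which is within a factor of eight of this threshold. •

**Remark 5.5** *(Simultaneous faults).* Suppose that $\mathfrak C=\mathcal I$ and that the angles equal $\theta^{\rm pre}$ when faults occur. If the limiters hold the band during a fault period of length $T$, the angle spread grows by at most $\Delta T$. Theorem 5.2 then applies to the post-fault network whenever $\operatorname{osc}(\theta^{\rm pre}-\theta^\infty)+\Delta T$ is below the right side of (14). This holds regardless of the number and severity of the faults. •

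## 6. Dependence on network size and connectivity

Here we show that the factor $\ln N$ can be removed on two-dimensional networks, but not on trees.

### 6.1 Networks with quadratic volume growth

For $\Lambda\ge1$, call a network with its band *$\Lambda$-regular* if:

- it is lossless;
- the numbers $E_i$, $b_{ij}$, $\tau$, $\chi$ and $\cos\gamma$ lie in $[1/\Lambda,\Lambda]$;
- every ball of hop radius $r\ge1$ contains at most $\Lambda r^2$ buses.

The last condition holds, with a suitable $\Lambda$, when the buses lie in the plane with bounded density and the lines have bounded length. It also bounds the degrees. In this subsection, $C$ denotes positive constants that depend only on $\Lambda$.

Let $\mathcal L=\operatorname{diag}(E_i)^{-1}L$ and $P_s=e^{-s\mathcal L}$. The matrix $\mathcal L$ is self-adjoint and positive semidefinite for the inner product $\sum_iE_if_ig_i$. For $s>0$, the matrix $P_s$ is stochastic with positive entries.

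**Lemma 6.1** *(Heat flow on regular networks).* On a $\Lambda$-regular network:

(i) for $s\ge1$, $\ \|\mathcal LP_s\|_\infty\le\int_s^\infty\|\mathcal L^2P_{s'}\|_\infty\,ds'\le Cs^{-1/4}$;

(ii) for each $\eta>0$ there is $\nu>0$, depending only on $\eta$ and $\Lambda$, such that every positive vector $g$ with $\mathcal Lg\ge-\nu g$ satisfies $|g_i-g_j|\le\eta\min\{g_i,g_j\}$ on all edges.

*Proof.* For (i), since $\mathcal LP_s\to0$ as $s\to\infty$, it suffices to show that $\|\mathcal L^2P_s\|_\infty\le Cs^{-5/4}$. Fix a bus $o$ and let $f(t)=P_te_o\ge0$. By self-adjointness, the absolute sum of row $o$ of $\mathcal L^2P_s$ is at most $C\sum_i|(\mathcal L^2f(s))_i|$.

The spectral theorem gives $\|\mathcal L^2f(s)\|_2\le Cs^{-2}$. At most $Cs^{3/2}$ buses satisfy $d(o,i)\le s^{3/4}+2$. By Cauchy–Schwarz, they contribute at most $Cs^{-5/4}$.

The other buses contribute at most $C\sum_{d(o,i)>s^{3/4}}f_i(s)$, because $\mathcal L^2$ has bounded entries and range two. Put $\phi_i=e^{d(o,i)/\sqrt s}$, so that $(\phi_i-\phi_j)^2\le C\phi_i\phi_j/s$ on edges. By (2),
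$$\frac d{dt}\sum_iE_i\phi_i^2f_i^2\le2\sum_{\{i,j\}}a_{ij}f_if_j(\phi_i-\phi_j)^2\le\frac Cs\sum_iE_i\phi_i^2f_i^2 .$$
Hence $\sum_i\phi_i^2f_i(s)^2\le C$. Quadratic growth gives $\sum_i\phi_i^{-1}\le Cs$. By Cauchy–Schwarz,
$$\sum_{d(o,i)>s^{3/4}}f_i(s)\le C\big(s\,e^{-s^{1/4}}\big)^{1/2}\le Cs^{-5/4}.$$

For (ii), fix an edge $\{i,j\}$ and $r\ge2$. Set $\zeta_i=1$, and $\zeta_l=\max\{0,\,1-\ln d(i,l)/\ln r\}$ for $l\ne i$. Then $\zeta_j=1$. Summing over dyadic annuli shows that $\zeta^TL\zeta\le C/\ln r$.

Apply (2) with $f=g$ and $\phi_l=\zeta_l/g_l$. Its left side is at least $-\nu\sum_lE_l\zeta_l^2\ge-C\nu r^2$. On the right side, discard the negative terms of all edges except $\{i,j\}$. This gives
$$a_{ij}\frac{(g_i-g_j)^2}{g_ig_j}\le\frac C{\ln r}+C\nu r^2 .$$
Taking $r$ large and then $\nu$ small brings $g_i/g_j$ as close to $1$ as required. ∎

**Theorem 6.2** *(Size-independent region of attraction).* For every $\Lambda\ge1$ there exist $\varrho_0>0$ and $N_0\ge1$ with the following property. On every $\Lambda$-regular network, every frequency-limited trajectory with $\varrho\le\varrho_0$ and
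$$\operatorname{osc}\big(\theta(0)-\theta^\infty\big)<\pi-2\gamma-4\tau\Delta\,(2+\ln N_0)$$
satisfies the conclusions of Theorem 5.2 with $N_0$ in place of $N$. The constants depend on neither $n$ nor $\Delta$.

*Proof.* Assumption 3.3 holds if $\varrho_0$ is small. It therefore suffices to show that (8) on $[0,T]$ implies $y_i^2\le N_0$ on $[0,T]$. Reflection, the continuation argument of Theorem 5.2, and Proposition 5.1(ii) then complete the proof. Note that $1/C\le\mu\le C$.

*Step 1: a moving weight.* Let $s_0\ge1$ and $\eta\in(0,1]$ be parameters to be chosen, and take $\nu$ from Lemma 6.1(ii). The matrix
$$R=\nu(\nu I+\mathcal L)^{-1}=\int_0^\infty\nu e^{-\nu s}P_s\,ds$$
is stochastic with positive entries. Let
$$Y=\max_{t\in[0,T]}\ \max_l\ \sum_iR_{li}\,y_i(t)^2,$$
and let the maximum be attained at time $t_*$ and bus $l=o$. For $t\le t_*+s_0$, put $s=s_0+t_*-t$ and $g(t)=P_sRe_o/E_o$. By self-adjointness,
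$$E_ig_i=[P_sR]_{oi},\qquad\sum_iE_ig_i=1,\qquad\dot g=\mathcal Lg .$$
Moreover, $g>0$ and $(\nu I+\mathcal L)g=\nu P_se_o/E_o\ge0$. Lemma 6.1(ii) gives
$$|g_i-g_j|\le\eta\min\{g_i,g_j\}\ \text{ on edges},\qquad|\dot g_i|\le C\eta g_i.\tag{15}$$

*Step 2: the weighted inequality.* Define
$$S_g=\sum_{\{i,j\}}a_{ij}\frac{g_i+g_j}2(y_i-y_j)^2,\qquad W_g=\sum_ig_iH_i+\tfrac12S_g,\qquad Z=\tfrac12\sum_ig_iE_i\dot y_i^2+\mu S_g,$$
and define $S_{\dot g}$ by putting $\dot g$ in place of $g$. Grouping by edges and using $(Lg)_i=E_i\dot g_i$,
$$\begin{aligned}\sum_ig_iy_i(Ly)_i&=S_g+\tfrac12\sum_iE_i\dot g_iy_i^2,\\ \sum_ig_i\dot y_i(Ly)_i&=\tfrac12\frac{d}{dt}S_g-\tfrac12S_{\dot g}+\tfrac12\sum_{\{i,j\}}a_{ij}(g_i-g_j)(\dot y_i+\dot y_j)(y_i-y_j).\end{aligned}$$
Multiply (9) by $g_i$ and sum. The term $\frac\mu2\sum_iE_i\dot g_iy_i^2$ from the first identity cancels the same term in $\sum_i\dot g_iH_i$. What remains is
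$$\begin{aligned}\dot W_g\le{}&\mu\sum_iM_i\dot g_iy_i\dot y_i-Z+\tfrac12\sum_iM_i\dot g_i\dot y_i^2+\tfrac12S_{\dot g}\\&-\tfrac12\sum_{\{i,j\}}a_{ij}(g_i-g_j)(\dot y_i+\dot y_j)(y_i-y_j)+\varrho\sum_ig_i|\dot y_i|\,|(Ly)_i| .\end{aligned}$$
By (15) and Young's inequality, the last four terms total at most $C_1(\eta+\varrho)Z$, where $C_1$ depends only on $\Lambda$. If $C_1(\eta+\varrho_0)\le1$, then
$$\dot W_g\le\frac\mu2\sum_iM_i\dot g_i\,\frac d{dt}y_i^2.\tag{16}$$

*Step 3: closing the estimate.* Since $R$ has nonnegative entries,
$$\sum_iM_i|\dot g_i|y_i^2\le\tau\sum_l\big|[\mathcal LP_s]_{ol}\big|\sum_iR_{li}y_i^2\le\tau\|\mathcal LP_s\|_\infty Y .$$
In the same way, $\sum_iM_i|\ddot g_i|y_i^2\le\tau\|\mathcal L^2P_s\|_\infty Y$. Also $W_g(0)\le C$, by (7), $y_i(0)\le1$ and $\sum_iE_ig_i=1$. Integrating (16) by parts over $[0,t_*]$ and applying Lemma 6.1(i),
$$W_g(t_*)\le C+C_2\,\mu\,s_0^{-1/4}Y .$$
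On the other hand, (15) gives $E_ig_i(t_*)\ge e^{-C_3\eta s_0}E_ig_i(t_*+s_0)=e^{-C_3\eta s_0}R_{oi}$. By (7),
$$W_g(t_*)\ge\tfrac38\mu\,e^{-C_3\eta s_0}\,Y .$$

The constants $C_2$ and $C_3$ depend only on $\Lambda$. Choose $s_0$ with $C_2s_0^{-1/4}\le1/8$. Then choose $\eta$ and $\varrho_0$ with $e^{-C_3\eta s_0}\ge2/3$ and $C_1(\eta+\varrho_0)\le1$. The last two displays give $\mu Y/8\le C$.

Finally, the diagonal entries of $(\nu I+\mathcal L)R=\nu I$ give $R_{ii}\ge\nu/(\nu+A_i/E_i)$. Thus $y_i^2\le Y/R_{ii}$ is bounded by a constant $N_0$ that depends only on $\Lambda$. ∎

The constant $N_0$ produced by this proof is large, and we have not tried to optimize it.

### 6.2 Necessity of the logarithm on trees

The obstruction on trees is that a saturated generator keeps its speed until the net force on it changes sign. A change at the leaves therefore takes a fixed time to cross each layer, and the root keeps advancing in the meantime.

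**Theorem 6.3** *(Logarithmic overshoot and pole slip).* Let $\tau\Delta\le1$. Consider lossless networks with $\mathfrak C=\mathcal I$, $M_i=\tau$, $E_i=1$, $p=0$, $\theta^\infty=0$, and the band $[-\Delta/2,\Delta/2]$.

(i) On every complete binary tree with $n\ge3$ buses and $b_{ij}=2^{12}/\tau$, there is an initial state with safe frequencies from which every frequency-limited trajectory satisfies
$$\sup_{t\ge0}\max_i\theta_i(t)\ge\max_i\theta_i(0)+2^{-12}\tau\Delta\log_2n .$$

(ii) For every $\varepsilon\in(0,1]$, there is a tree of maximum degree three with $\ln N\le C_\varepsilon/(\tau\Delta)$, where $C_\varepsilon$ depends only on $\varepsilon$, and an initial state with safe frequencies and $\operatorname{osc}\theta(0)\le\varepsilon$, from which every frequency-limited trajectory drives some line angle to $2\pi$.

*Proof.* Take a complete binary tree of depth $K\ge1$. For $\beta\ge16$, set
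$$b_{ij}=b=\frac{\beta^3}{\tau},\qquad\ell=\frac{2\Delta}b,\qquad h=\frac{\tau}{2\beta^2}.$$
Since $\ell\le1$, we have $\frac32\Delta\le b\sin\ell\le2\Delta$. We allow the root one extra line, of coupling $\Delta$, to another generator. Start each bus of depth $r$ with $\theta_i(0)=r\ell$ and $\omega_i(0)=\Delta/2$. Its lag is
$$z_i(t)=\theta_i(0)+\tfrac12\Delta t-\theta_i(t)\ge0 .$$

We use three facts.

- By (L2), $\tau\ddot z_i=q_i-u_i\le\max\{0,q_i\}$.
- By (L1), $|\dot F_i|\le3b\Delta$.
- Suppose that bus $i$ has children $j,j'$, and that $i$ and its parent, if any, have zero lag. The line to the parent, or the extra line at the root, carries at most $b\sin\ell$. Hence
$$q_i\le\tfrac12\Delta-b\sin\ell+b(z_j+z_{j'})\le-\Delta+b(z_j+z_{j'}).\tag{17}$$

Call $K$ minus the depth of a bus its *height*. We claim that, for $k=0,\dots,K$, every bus of height at least $k$ has $\omega_i=\Delta/2$ on $[0,kh]$ and $q_i(kh)\le\beta\Delta/2$. For $k=0$, this follows from (17) and from $q_i(0)\le\frac52\Delta$ at the leaves.

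Assume the claim for some $k<K$. On $[kh,(k+1)h]$, a bus $j$ of height $k$ satisfies
$$q_j\le q_j(kh)+3b\Delta h\le2\beta\Delta,\qquad\text{and so}\qquad z_j\le\frac{\beta\Delta h^2}{\tau}=\frac{\Delta}{4b}.$$
Let $t'$ be the largest time in this interval up to which all buses of height at least $k+1$ keep the frequency $\Delta/2$. By (17), each of them has $q_i(t')\le-\Delta/2$. By continuity $q_i<0$ for a short further time, during which $\ddot z_i\le0$. Together with (L1), this keeps $\omega_i=\Delta/2$. Hence $t'=(k+1)h$, and the claim holds for $k+1$.

Taking $k=K$, the root reaches the angle
$$\theta_{\rm root}(Kh)=\frac{K\tau\Delta}{4\beta^2},\qquad\text{whereas}\qquad\max_i\theta_i(0)=K\ell=\frac8\beta\cdot\frac{K\tau\Delta}{4\beta^2}.$$

For (i), take $\beta=16$ and no extra line. The overshoot is at least $2^{-11}K\tau\Delta$, and $K\ge\frac12\log_2n$.

For (ii), take $\beta=56/\varepsilon$ and $K=\lceil4\pi\beta^2/(\tau\Delta)\rceil$. Join two copies of the tree at their roots by the extra line, and negate the initial state of the second copy. The argument above applies to each copy, with signs reversed in the second. At time $Kh$, the angle across the extra line is $K\tau\Delta/(2\beta^2)\in[2\pi,7]$. The initial spread is $8/\beta$ times this number, so it is at most $\varepsilon$. Finally, $n<2^{K+2}$ and $N\le6n(1+3\beta^3)$, which gives the bound on $\ln N$. ∎

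By part (i), the overshoot bound in (12) has the right order, and the growth condition in Theorem 6.2 cannot be dropped. By part (ii), the term $\tau\Delta\ln N$ in (14) cannot be replaced by $\tau\Delta\cdot o(\ln N)$, even if one asks only for a small fixed radius.

## 7. Conclusions

Under Assumption 3.3, a common frequency limit at the generators restores the maximum principle of first-order networks, up to an error of order $\tau\Delta\ln N$. For a narrow band, the Zhang–Cortés controller therefore guarantees synchronization from a maximum-norm region of nearly optimal radius, while leaving the small-signal dynamics unchanged. The error is independent of network size on lossless networks with bounded parameters and quadratic growth, and it is logarithmic on binary trees. It remains open whether every polynomial growth rate gives a size-independent bound. Wide buffers, bands that differ between generators, and networks with uncontrolled generators are also not covered by our results.
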